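# Fundamental Bounds for Sequence Reconstruction from PCR-Amplified Nanopore Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sticky-channel models of nanopore sequencing, polylogarithmically many independent reads determine a long random sequence. PCR amplification has been proposed as the source of these reads, but PCR copies inherit errors from one another. We ask: (i) how many independent copies $c$ amplified reads are worth; (ii) whether this value can be attained without knowing the genealogy of the reads; and (iii) how it depends on the sequencer and on the number of cycles.

We answer these questions when the polymerase and the sequencer are both exponential, or both independent, sticky insertion-deletion channels, with known, fixed, positive error rates (at most $1/3$ in the independent model). Suppose that one random molecule with $n$ blocks is amplified with efficiency $\rho$ for $n^{o(1)}$ cycles. Then $c$ reads are worth, to first order, $\rho\log_{1+\rho}c$ direct copies of it. Exact reconstruction has a sharp threshold at $c=n^{\alpha+o(1)}$ in the exponential model and at $c=\exp((\beta+o(1))\ln^2 n)$ in the independent model. The constants $\alpha,\beta$ are explicit, and they depend neither on the sequencer's error rate nor on the number of cycles. We also treat several starting molecules, and show that a polymerase with symmetric substitution errors behaves differently.

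## I. Introduction

A nanopore sequencer has difficulty counting the bases in a block of identical bases. Duda, Szpankowski and Grama [5] model it as a *sticky channel*, which changes the lengths of blocks but never creates or destroys one. They propose to remove these errors by reading the sequence repeatedly. The journal version [10] proves that polylogarithmically many independent reads suffice in their error models.

The authors of [5] note that a single molecule could not then be passed through a pore many times. They suggest amplifying it by the polymerase chain reaction (PCR) and reading the copies instead. However, a polymerase also miscounts repeated bases [14], and it passes each mistake to all later copies of the faulty molecule. The reads are therefore correlated through a random tree, which is not observed. This raises the question of whether amplification can replace repeated extrusion, and at what cost.

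We determine the cost for the two insertion-deletion (indel) models of [5], using the same model, with separate fixed error rates, for the polymerase and the sequencer. For one starting molecule with $n$ blocks and $n^{o(1)}$ cycles, we find that:

1. Exact reconstruction remains possible, although every rule that decodes each block separately errs on a constant fraction of blocks in expectation.
2. The number of reads needed is exponential in the number of independent copies that would have sufficed. It is polynomial in $n$ in one model and superpolynomial in the other, and we find both exponents.
3. The exponents do not involve the sequencer or the number of cycles. They hold even when only a minute fraction of the amplified pool is read.

## II. Approach

We view amplification as a tree of sticky channels, followed by one more sticky channel for each molecule that is sequenced. Three ideas drive the analysis.

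*First-generation copies.* Call a molecule copied directly from an original a first-generation copy. Apart from a possible read of the original itself, all information reaches us through these copies. A copy made in cycle $b$ is the ancestor of a fraction of the pool that is exponentially small in $b$. Hence $c$ reads represent only $O(\ln c)$ first-generation copies, and this gives the lower bound on $c$.

*A clock.* To match this bound we must find nearly all of those copies and remove nearly all later errors. A block cannot shrink to length zero, so a suitable quadratic function of its length drifts upward under copying. Averages of this function over the blocks reveal the generation of each read and of the common ancestor of each pair of reads. The same function shows that a sticky channel forgets its input only polynomially fast.

*Voting.* A read far below a molecule gives a polynomially weak hint about each of its block lengths. We double the strength of such hints at each level of the tree by a soft vote. Only logarithmically many levels are needed, so few first-generation copies are lost.

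## III. Methods

### A. Notation and Theoretical Model

The input $X$ consists of $n$ blocks whose lengths are i.i.d. with law $\pi_k=(1-p)p^{k-1}$, $k\ge1$, independently of their symbols. The first $n$ blocks of uniformly random DNA have this law with $p=1/4$. Any read reveals the symbols, so only the lengths are unknown.

A sticky channel $W$ replaces each length $k$, independently, by $l\geq 1$ with probability $W_{kl}$. The two models of [5] are the following.

- **Exponential**, with $0<q<1$: $W_{kl}=q^{|k-l|}/Z_k$, where $Z_k=(1+q-q^k)/(1-q)$.
- **Independent**, with $0<\epsilon\le1/3$: the output is $S_k$ conditioned on $S_k\ge1$. Here $S_k$ is a sum of $k$ independent variables equal to $0,1,2$ with probabilities $\epsilon,1-2\epsilon,\epsilon$.

We use the standard branching model of PCR [15]. There are initially $m$ identical *originals* equal to $X$. In each of $T\ge1$ cycles, every molecule present is copied independently with probability $\rho\in(0,1]$. The copy passes through the polymerase channel $W$, and the template remains unchanged.

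At the end, each molecule is selected independently with probability $(1+\rho)^{t-T}$, where $0\le t\le T$ is real. Selected molecules are read once through the sequencer channel $Q$. The expected number of reads is
$$c=m(1+\rho)^t .$$
The decoder knows the parameters and receives the reads in random order. Let $P_n$ be the largest achievable probability of recovering $X$ exactly.

The *genealogy* records who was copied from whom and which molecule gave each read. It is independent of $X$ and of the channel noise. We merge the originals into one root of depth zero. The *family* of a molecule consists of that molecule and its descendants.

Write $W_k$ for row $k$ of $W$, and put
$$Wg(k)=\sum_lW_{kl}g(l),\qquad \nabla g(k)=g(k+1)-g(k).$$
The *overlap* of two laws is $\omega(P,P')=\sum_x\min(P(x),P'(x))$. The overlap of two product laws is at least the product of the overlaps. The parameters $p,\rho,W,Q$ are fixed, and $\kappa$ denotes positive constants that depend only on them.

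### B. The Reconstruction Threshold

Let $C(q)$ be the Chernoff information between the Bernoulli laws with means $q$ and $1/(1+q-q^2)$. It is the Kullback–Leibler divergence to either law from the Bernoulli law that is equidistant from both [4, Ch. 11]. This gives
$$C(q)=z\ln\frac zq+(1-z)\ln\frac{1-z}{1-q},\qquad z=\frac12+\frac{\ln(1+q-q^2)}{2\ln(1/q)}. \tag{1}$$
With $q$ or $\epsilon$ denoting the parameter of the polymerase $W$, define
$$\tau=\begin{cases}\dfrac{\ln n}{C(q)}&\text{(exponential)},\\[2mm] \dfrac{4\epsilon\ln^2n}{\ln(1/p)}&\text{(independent)},\end{cases}
\qquad c_{\rm eff}=m\rho t=\frac{m\rho\,\ln(c/m)}{\ln(1+\rho)} .$$

**Theorem 1.** *Let $W$ and $Q$ be both exponential or both independent, with possibly different parameters. Let $m,t,T$ depend on $n$, with $m=o(\ln n/\ln\ln n)$, and fix $\zeta\in(0,1)$.*

*(i) If $c_{\rm eff}\le(1-\zeta)\tau$, then $P_n\to0$, whatever the number of cycles.*

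*(ii) If $c_{\rm eff}\ge(1+\zeta)\tau$ and $m\ln T=o(\ln n)$, then $P_n\to1$.*

*(iii) In the exponential model, let $m$ be fixed, $\rho<1$ and $\ln T=o(\sqrt{\ln n})$. If $c_{\rm eff}=\tau+x\sqrt{(1-\rho)\tau}$ for a fixed real $x$, then $P_n\to\Phi(x)$, where $\Phi$ is the standard normal distribution function.*

For fixed $m$ and $T=n^{o(1)}$, the thresholds are therefore $n^{\alpha+o(1)}$ and $\exp((\beta+o(1))\ln^2n)$ reads, where
$$\alpha=\frac{\ln(1+\rho)}{m\rho\,C(q)},\qquad \beta=\frac{4\epsilon\ln(1+\rho)}{m\rho\ln(1/p)} .$$

The rest of this section reduces the theorem to estimates for independent copies. We use four properties, which Section IV verifies for both models.

- **(P1) Monotonicity.** The rows of $W$ and $Q$ are stochastically increasing in $k$, and $\eta_k:=W_{k+1}(l>k)-W_k(l>k)>0$.
- **(P2) Moments.** We have $\mathrm{Var}(W_k)\ge\kappa$. For each fixed integer $j\geq1$, the $j$th moments of $W_k$ and $Q_k$ are at most $k^j+O(k^{j-1})$.
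- **(P3) Clock.** There are functions $\phi,f$, both $O(k^2)$, with $Qf=\phi$ and $\nabla\phi\ge\kappa$. Moreover, $\psi:=W\phi-\phi$ is nondecreasing and $\psi(1)>0$.
- **(P4) Tests.** For a constant $G$ and every $k$, there are $s_k\in[0,1]$, $\gamma_k>0$ and a nondecreasing function $g_k$ of $\min(l,2k+2)$ such that $|g_k|\le G$ and
$$\mathbb E_{W_k}e^{s_kg_k}\le e^{-\gamma_k},\qquad \mathbb E_{W_{k+1}}e^{-(1-s_k)g_k}\le e^{-\gamma_k}.$$

Two consequences will be used repeatedly. First, let $Y$ be a read of a block of length $k$ after $d$ copying steps. By (P2) and induction on $j$,
$$\mathbb EY^j=O((k+d)^j). \tag{2}$$
Second, put $\phi_d=W^d\phi$, so that $\mathbb Ef(Y)=\phi_d(k)$. The difference $\phi_{d+1}-\phi_d=W^d\psi$ is nondecreasing by (P1). Hence, uniformly in $d$,
$$\phi_{d+1}-\phi_d\ge\psi(1),\qquad \nabla\phi_d\ge\nabla\phi\geq\kappa. \tag{3}$$

### C. Fundamental Bounds for Amplified Reads

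Let $e_r$ be the least probability of error in estimating one length with law $\pi$ from $r$ independent outputs of $W$ and $m$ of $Q$. It is nonincreasing in $r$. Considering only the inputs $k$ and $k+1$ gives, for every $k$,
$$e_r\ge\pi_{k+1}\,\omega(Q_k,Q_{k+1})^m\,\omega(W_k^{\otimes r},W_{k+1}^{\otimes r}). \tag{4}$$

**Proposition 2.** *Let $R$ be the number of first-generation copies whose family contains a read. For every $r$,*
$$P_n\le\Pr(R>r)+e^{-ne_r}.$$
*Moreover, $R$ is at most the sum of a $\mathrm{Bin}(m\lfloor t\rfloor,\rho)$ variable and a nonnegative variable of mean at most $2m$.*

*Proof.* Give the decoder the genealogy, the exact sequences of these $R$ copies, and one read of each original. It can then simulate the actual reads. Given the genealogy, the blocks form $n$ independent problems, so the best success probability is $(1-e_R)^n$.

The binomial variable counts the first-generation copies made by cycle $t$. A copy made in cycle $b>t$ has $(1+\rho)^{t-b}$ reads in its family on average. Such copies thus contribute at most $m\rho\sum_{b>t}(1+\rho)^{t-b}\le m(1+\rho)$ to $\mathbb ER$. ∎

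A matching decoder must treat the blocks jointly. Take $m=1$ and condition on the cycle in which the first copy is made. From then on, the original and this copy reproduce by the same rules. The observed lengths of a block therefore have the same law whether the two molecules have lengths $(1,2)$ or $(2,1)$. Any rule that sees only that block errs with probability at least
$$\rho\min(\pi_1W_{12},\,\pi_2W_{21}), \tag{5}$$
for all $c$ and $T$. This symmetry argument is adapted from [1, Proposition 1].

### D. Recovering the Genealogy

For the rest of Section III assume $T=n^{o(1)}$ and $m\le\ln n$. Put
$$L=\Big\lceil\frac{2\ln n}{\ln(1/p)}\Big\rceil,\qquad M=T+L,\qquad \eta=\min_{j\le2L+1}\eta_j .$$

**Lemma 3.** *Given any genealogy with at least two reads, the subtree spanned by the root and the sequenced molecules can be recovered with probability $1-o(1)$, uniformly in the genealogy. This includes its unsequenced vertices and the position of every read.*

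*Proof.* Take two reads at depths $d,d'$ whose last common ancestor has depth $a$. Their $n$ pairs of block lengths are i.i.d. copies of a pair $(Y,Y')$, whose law depends only on $(a,d,d')$. We show that these laws are well separated.

By (3), $\mathbb Ef(Y)=\sum_k\pi_k\phi_d(k)$ increases by at least $\psi(1)$ when $d$ increases by one. The same holds for $Y'$ and $d'$.

Now fix $d,d'$. Let $(k_i)$ be the Markov chain with initial law $\pi$ and kernel $W$. Then
$$F(a):=\mathbb E\,f(Y)f(Y')=\mathbb E\,\phi_{d-a}(k_a)\,\phi_{d'-a}(k_a).$$
For $a<\min(d,d')$,
$$F(a+1)-F(a)=\mathbb E\,\mathrm{Cov}\big(\phi_{d-a-1}(k_{a+1}),\,\phi_{d'-a-1}(k_{a+1})\mid k_a\big)\ge\kappa .$$
The inequality follows from (3) and (P2), because for i.i.d. $U,U'$,
$$\mathrm{Cov}(g(U),\tilde g(U))=\tfrac12\,\mathbb E\,(g(U)-g(U'))(\tilde g(U)-\tilde g(U')).$$

Thus, for any two distinct triples, one of $f(Y)$, $f(Y')$ and $f(Y)f(Y')$ has means differing by at least $\kappa$. By (2), its second moments are $O(M^8)$. Applying Cauchy–Schwarz to a maximal coupling, we find that the two laws are at total variation distance at least $\nu:=\kappa M^{-8}$.

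For each two triples, fix a set whose probabilities under them differ by at least $\nu$. By Hoeffding's inequality, the empirical frequencies of all these sets are within $\nu/3$ of their means, except with probability
$$2(T+1)^6e^{-2n\nu^2/9}=\exp(-n^{1-o(1)}).$$
When this holds, only the true triple fits all the frequencies to within $\nu/3$. There are at most $(m2^T)^2=\exp(n^{o(1)})$ pairs of reads, so all triples are recovered with probability $1-o(1)$.

The triples determine the subtree. Its vertices at depth $i$ are the classes of reads of depth at least $i$, where two reads are in the same class when their last common ancestor has depth at least $i$. ∎

It now suffices to analyze a decoder that is given this subtree. Substituting the estimated subtree changes the output with probability $o(1)$, even though the same reads are used twice.

### E. Recovering the First-Generation Copies

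Put $K=\lceil256/\eta^2\rceil$. Call a copy *$0$-good* if its family contains a read, and *$i$-good* if at least $K$ of its children are $(i-1)$-good. These properties can be read off the subtree of Lemma 3.

Fix the genealogy, a block, and an integer $1\le j\le2L+1$. Let $k_v$ be the length of the block in molecule $v$. A *vote* for $v$ is a bit, computed from the reads in its family and fresh randomness, whose probability of being $1$ is a nondecreasing function $b(k_v)$. Its *gap* is $b(j+1)-b(j)$.

**Lemma 4.** *There is $\Delta_0=\kappa M^{-9}\le M^{-9}$ such that every $i$-good copy has a vote with gap at least $\min(2^i\Delta_0,1/8)$.*

*Proof.* Let $i=0$, and take a read $d$ generations below $v$. By (P1), its lengths $Y$ and $Y'$ under $k_v=j$ and $k_v=j+1$ can be coupled with $Y\le Y'$. By (3), (2) and Cauchy–Schwarz,
$$\kappa\le\mathbb E[f(Y')-f(Y)]\le O(M^2)\sqrt{\Pr(Y<Y')}.$$
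So $\Pr(Y<Y')\ge\kappa M^{-4}$. Since $\mathbb EY=O(M)$, Markov's inequality shows that at least half of this probability comes from values $Y=O(M^5)$. Some integer $y$ therefore satisfies $\Pr(Y\le y<Y')\ge\kappa M^{-9}$. The indicator that the observed length exceeds $y$ is the required vote.

For the induction step, suppose a child $u$ of $v$ has a vote with mean $b_u(k_u)$ and gap at least $\Delta$. Given $k_v$, this vote has mean $Wb_u(k_v)$, which is nondecreasing. Summation by parts gives
$$\nabla(Wb_u)(j)=\sum_y\nabla b_u(y)\,\big[W_{j+1}(l>y)-W_j(l>y)\big]\ge\eta\Delta, \tag{6}$$
since every term is nonnegative.

Let $S$ be the sum of $K$ such votes. They come from disjoint families and are independent given $k_v$. Put $\mu=\mathbb E[S\mid k_v=j]$. Let $g$ rise linearly from $0$ to $1$ on $[\mu-3\sqrt K,\mu+3\sqrt K]$ and be constant on either side. The new vote equals $1$ with probability $g(S)$. Its mean is nondecreasing in $k_v$.

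To bound its gap, start from the $K$ means under $k_v=j$ and raise each by $\theta$, where $0\le\theta\le\min(\eta\Delta,K^{-1/2})$. By (6), they do not exceed the means under $k_v=j+1$.

Let $S_{-u}$ be the sum without the vote of $u$. Its mean is within $\sqrt K$ of $\mu$, and its variance is at most $K/4$. By Chebyshev's inequality, $|S_{-u}-\mu|\le2\sqrt K$ with probability at least $3/4$. Hence
$$\frac{d}{d\theta}\mathbb E_\theta\, g(S)=\sum_u\mathbb E_\theta\big[g(S_{-u}+1)-g(S_{-u})\big]\ge K\cdot\frac34\cdot\frac1{6\sqrt K}=\frac{\sqrt K}8 .$$
The new gap is at least $\frac18\min(\sqrt K\eta\Delta,1)\ge\min(2\Delta,1/8)$. ∎

Put $D=\lceil\log_2(1/\Delta_0)\rceil=O(\ln M)$. Call a copy *resolved* if at least $KD$ of its children are $D$-good.

**Lemma 5.** *For a resolved copy $v$, the reads in its family give an estimate $\hat l_v$ such that, for every value of $k_v$,*
$$\Pr\big(\hat l_v\ne\min(k_v,2L+2)\mid k_v\big)\le\delta:=(2L+1)M^{-18}.$$

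*Proof.* For each $j\le2L+1$, add the votes of $KD$ children that are $D$-good. By (6), the means of this sum under $k_v=j$ and $k_v=j+1$ differ by at least $KD\eta/8$. Declare $k_v>j$ if the sum exceeds their midpoint. By monotonicity and Hoeffding's inequality, the error probability is at most
$$\exp(-KD\eta^2/128)\le e^{-2D}\le M^{-18}$$
for every $k_v$. Let $\hat l_v$ be one plus the number of $j$ for which $k_v>j$ is declared. ∎

**Lemma 6.** *There is $h=O(\eta^{-2}\ln M)$ such that, with probability $1-o(1)$, every first-generation copy made by cycle $t-h$ is resolved.*

*Proof.* Put $H=\lceil6K/\rho\rceil$ and $h=2DH$. We claim that a copy made by cycle $t-iH$ is $i$-good with probability at least $1/3$.

Let $i=0$. The final size $N$ of the family is a generation size of a branching process with offspring mean $1+\rho$ and variance $\rho(1-\rho)$. The usual variance formula gives $\mathbb EN^2\le2(\mathbb EN)^2$. The number $U$ of reads in the family has $\mathbb EU\ge1$, so
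$$\mathbb EU^2\le\mathbb EU+2(\mathbb EU)^2\le3(\mathbb EU)^2 .$$
Hence $\Pr(U>0)\ge1/3$.

Let $i\ge1$. In each of the next $H$ cycles, independently, the copy produces an $(i-1)$-good child with probability at least $\rho/3$. The expected number of such children is at least $2K$. By the Chernoff bound, there are fewer than $K$ with probability at most $e^{-K/4}$. This proves the claim.

Apply the same argument over $DH$ cycles. A copy made by cycle $t-2DH$ then fails to be resolved with probability at most $e^{-KD/4}\le M^{-18}$. There are at most $mT=O(M^2)$ first-generation copies, and a union bound finishes the proof. ∎

### F. Recovering the Original Sequence

**Proposition 7.** *Assume (P1)–(P4), $T=n^{o(1)}$, $m\le\ln n$ and $t\ge h$. For every positive integer $r=r(n)$,*
$$1-P_n\le\Pr\big(\mathrm{Bin}(m\lfloor t-h\rfloor,\rho)<r\big)+2n\sum_{k\le L}p^{k-1}e^{-r\gamma_k}+o(1).$$

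*Proof.* We may assume $r\le mT$. Outside events covered by the first and last terms, Lemmas 3 and 6 provide $r$ resolved first-generation copies. For each block, output the least $k\le L$ with $\sum_vg_k(\hat l_v)\le0$, where $v$ ranges over these copies. The output is arbitrary if there is no such $k$.

Some block is longer than $L$ with probability at most $np^L\le1/n$. Consider a block of true length $j\le L$. An error requires either $\sum_vg_j(\hat l_v)>0$, or $\sum_vg_k(\hat l_v)\le0$ for some $k<j$.

Given $j$ and the genealogy, the $\hat l_v$ are independent. By Lemma 5, replacing $k_v$ with $\hat l_v$ raises each exponential moment in (P4) by at most $e^G\delta$. By (P1), the second bound in (P4) remains valid with $W_j$ in place of $W_{k+1}$ when $j>k$. Markov's inequality now bounds the probability of the bad event with index $k\le j$ by
$$(e^{-\gamma_k}+e^G\delta)^r\le e^{-r\gamma_k}\exp(re^{2G}\delta)\le2e^{-r\gamma_k}$$
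for large $n$. Here we used $\gamma_k\le G$ and $mT\delta\to0$. Sum over the blocks and over $k$, using $\Pr(j\ge k)=p^{k-1}$. ∎

By Propositions 2 and 7 and binomial concentration, parts (i) and (ii) of Theorem 1 follow once we verify (P1)–(P4) and the following statements:
$$ne_r\to\infty\quad\text{for } r=\lfloor(1-\zeta/2)\tau\rfloor, \tag{7}$$
$$mh=o(\tau),\qquad n\sum_{k\le L}p^{k-1}e^{-r\gamma_k}\to0\quad\text{for } r=\lceil(1+\zeta/2)\tau\rceil. \tag{8}$$
Statement (8) is needed only in part (ii), whose hypotheses give $m\ln M=o(\ln n)$.

## IV. Results for Specific Channels

### A. Exponential Insertion-Deletion Error Model

*Monotonicity and moments.* The ratio $W_{k+1,l}/W_{kl}$ equals $qZ_k/Z_{k+1}$ for $l\le k$, and $q^{-1}Z_k/Z_{k+1}$ for $l>k$. The rows are therefore stochastically increasing. Also
$$W_k(l>k)=\frac q{1+q-q^k},\qquad W_{k+1}(l>k)=\frac1{1+q-q^{k+1}} . \tag{9}$$
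So $\eta_k$ is positive and tends to $(1-q)/(1+q)$. This gives (P1), $\eta\ge\kappa$ and $h=O(\ln M)$. Property (P2) holds because each moment of $|l-k|$ is bounded uniformly in $k$, and $W_{kk},W_{k,k+1}\ge\kappa$.

*Clock.* The matrix $(q^{|k-l|})_{k,l\ge1}$ has a tridiagonal inverse $J$. The matrix $(1-q^2)J$ has diagonal $1,1+q^2,1+q^2,\dots$ and adjacent entries $-q$. Since $JZ=1$, every polynomially bounded $g$ satisfies $WVg=g$, where
$$Vg(k):=J(Zg)(k)=g(k)-\frac q{1-q^2}\big[Z_{k+1}\nabla g(k)-Z_{k-1}\nabla g(k-1)\big]$$
and the last term is omitted for $k=1$. Define
$$\phi(1)=0,\qquad\nabla\phi(k)=\frac{Z_1+\dots+Z_k}{Z_kZ_{k+1}}=\Theta(k).$$
For $g=\phi$ the bracket equals $1$. Hence $\psi=W\phi-\phi$ is the constant $q/(1-q^2)$. Applying to $\phi$ the operator $V$ that belongs to $Q$ gives $f=O(k^2)$ with $Qf=\phi$. This proves (P3).

*Tests.* Take $g_k(l)=\ln(W_{k+1,l}/W_{kl})$. With the best $s_k$, (P4) holds with $\gamma_k$ equal to the Chernoff information between the two Bernoulli laws in (9). In particular $\gamma_1=C(q)$.

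We claim that $\gamma_k\ge\gamma_1$. The log-odds of the two laws are $x_k=\ln(q/(1-q^k))$ and $x_k+w$, where $w=2\ln(1/q)$. With $\chi(x)=\ln(1+e^x)$, the Chernoff information at log-odds $x$ and $x+w$ is the maximum over $s\in[0,1]$ of
$$(1-s)\chi(x)+s\chi(x+w)-\chi(x+sw)=w^2\!\int_0^1\!\min\{y(1-s),s(1-y)\}\,\chi''(x+yw)\,dy .$$
The integrand is log-concave in $(x,s,y)$. Integrating out a variable preserves log-concavity [13], and so does maximizing over one. The Chernoff information is thus log-concave in $x$. It is also symmetric about $-w/2$. Since $x_k$ decreases to $-w/2$, the claim follows.

*The threshold.* We obtain
$$n\sum_kp^{k-1}e^{-r\gamma_k}=O\big(ne^{-rC(q)}\big),\qquad e_r\ge\frac{\kappa^m}{r+1}\,e^{-rC(q)} . \tag{10}$$
The second bound is (4) with $k=1$. Indeed, the number of outputs exceeding $1$ is a sufficient statistic for $W_1^{\otimes r}$ against $W_2^{\otimes r}$. By (1) and Stirling's formula, it equals $\lfloor zr\rfloor$ with probability at least $\kappa e^{-rC(q)}/(r+1)$ under both laws. The bounds (10) give (7) and (8).

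For part (iii), use Proposition 7 with $r=\lceil\tau+\ln\ln n\rceil$ and Proposition 2 with $r=\lfloor\tau-2\ln\ln n/C(q)\rfloor$. By (10), all terms other than the two tail probabilities tend to zero. Both values of $r$ are $\tau+o(\sqrt\tau)$, and $h=o(\sqrt\tau)$. Both binomial variables have mean $c_{\rm eff}+o(\sqrt\tau)$ and variance $(1-\rho+o(1))\tau$. The central limit theorem gives $P_n\to\Phi(x)$. This proves Theorem 1 for the exponential model. ∎

For example, take $m=\rho=1$. The exponent $\alpha$ is about $0.43$ for $q=0.01$, and about $13$ for $q=0.5$.

### B. Independent Insertion-Deletion Channel Model

We use the local limit theorem with its asymptotic expansion [12, Ch. VII, Theorem 13]. The summands of $S_k$ are bounded, have span one, and have third cumulant zero. So, uniformly in $l$,
$$\sqrt{2\epsilon k}\,\Pr(S_k=l)=\Phi'\!\Big(\frac{l-k}{\sqrt{2\epsilon k}}\Big)+O(1/k). \tag{11}$$

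*Monotonicity and moments.* For $\epsilon\le1/3$ the sequence $(\epsilon,1-2\epsilon,\epsilon)$ is log-concave, and hence so is $b(l)=\Pr(S_k=l)$. The ratio
$$\frac{\Pr(S_{k+1}=l)}{b(l)}=\epsilon+(1-2\epsilon)\frac{b(l-1)}{b(l)}+\epsilon\frac{b(l-2)}{b(l)}$$
is therefore nondecreasing. Conditioning on $l\ge1$ preserves this, so the rows are stochastically increasing.

The law of $S_k$ is symmetric about $k$, and $\Pr(S_k=k)\ge\epsilon^k=\Pr(S_k=0)$. Consequently
$$W_k(l>k)\le\tfrac12,\qquad W_{k+1}(l>k)\ge\tfrac12+\tfrac12\Pr(S_{k+1}=k+1).$$
By (11), $\eta_k\ge\kappa/\sqrt k$. This gives (P1) and $h=O(\ln n\,\ln M)$. Property (P2) follows from $\mathbb ES_k^j=k^j+O(k^{j-1})$ and $0<\mathrm{Var}(W_k)\sim2\epsilon k$.

*Clock.* Take $\phi(k)=k(k-1)$. Then
$$\psi(k)=2\epsilon k+\frac{k(k-1+2\epsilon)\epsilon^k}{1-\epsilon^k}.$$
The last term lies between $0$ and $\frac32k^2\epsilon^k\le2\epsilon$. Hence $\psi$ is positive and nondecreasing.

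To construct $f$, let $\epsilon'$ and $S'_k$ belong to $Q$, and put $\xi=(1-2\epsilon')/\epsilon'$. We need $f(0)=0$ and $\mathbb Ef(S_k')=(1-\epsilon'^k)k(k-1)$. The function $f_0(l)=l(l-1)-2\epsilon'l$ satisfies $\mathbb Ef_0(S'_k)=k(k-1)$. Moreover,
$$\Pr(S'_k=1)=k\xi\,\epsilon'^k,\qquad\Pr(S'_k=2)=\Big(k+\binom k2\xi^2\Big)\epsilon'^k .$$
A fixed linear combination of these two probabilities equals $k(k-1)\epsilon'^k$. So changing $f_0$ at $l=1$ and $l=2$ gives $f$, and (P3) holds.

*Tests.* Put $s_k=1/2$, $\theta=1/(4\epsilon k)$ and $g_k(l)=2\theta\,(\min(l,2k+2)-k-\frac12)$. These functions are uniformly bounded. Both expectations in (P4) are at most
$$\frac{e^{-\theta/2}\big(1+2\epsilon(\cosh\theta-1)\big)^{k+1}}{1-\epsilon^k}=\exp\Big(-\frac1{16\epsilon k}+O(k^{-2})\Big).$$
This is less than $1$ for all but finitely many $k$. For the remaining $k$, use a small positive multiple of $\mathbf 1\{l>k\}$, centered at the midpoint of its two means. Thus (P4) holds with $k\gamma_k\to1/(16\epsilon)$.

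*Proof of (8).* We have $mh=O(m\ln n\ln M)=o(\tau)$. Put $\lambda=\ln(1/p)$. There are constants $k_0$ and $\zeta'>0$ such that, for $k\ge k_0$,
$$\lambda k+r\gamma_k\ge2\sqrt{\lambda r\,k\gamma_k}\ge(1+\zeta')\ln n .$$
For $k<k_0$ we have $r\gamma_k=\Omega(\ln^2n)$. The expression in (8) is therefore $O(Ln^{-\zeta'})$.

*Proof of (7).* Let $\Lambda(l)=\Pr(S_k=l)/\Pr(S_{k+1}=l)$, and put $U=\sqrt k\,(\Lambda(S_{k+1})-1)$. If $N_0$ counts the zero summands of $S_{k+1}$, then
$$\Lambda(S_{k+1})=\frac{\mathbb E[N_0\mid S_{k+1}]}{\epsilon(k+1)} .$$
Hence $\mathbb EU=0$, and $\mathbb EU^4=O(1)$ by Jensen's inequality. For bounded $x=(l-k)/\sqrt{2\epsilon k}$, (11) gives $\Lambda(l)=1-x/\sqrt{2\epsilon k}+O(1/k)$. So $U$ converges in law to $\mathcal N(0,1/(2\epsilon))$ as $k\to\infty$, and $\mathbb EU^2\to1/(2\epsilon)$.

Fix a positive integer $A$, and take $Ak$ independent copies $U_i$ of $U$. The fourth moment bound gives $\max_i|U_i|/\sqrt k\to0$ in probability. A second-order expansion, Lyapunov's theorem and the law of large numbers then give
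$$\sum_i\ln(1+U_i/\sqrt k)\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2),\qquad \sigma^2=A/(2\epsilon).$$
The overlap of the two product laws is $\mathbb E\min\big(1,\prod_i(1+U_i/\sqrt k)\big)$. Conditioning on nonzero lengths changes it by $O(Ak\epsilon^k)$. Hence
$$\omega\big(W_k^{\otimes Ak},W_{k+1}^{\otimes Ak}\big)\to2\Phi\big(-\sqrt{A/(8\epsilon)}\big).$$
Split $r$ samples into $\lceil r/(Ak)\rceil$ groups, and then let $A$ be large. Whenever $k\to\infty$ and $r/k\to\infty$, this yields
$$\omega\big(W_k^{\otimes r},W_{k+1}^{\otimes r}\big)\ge\exp\Big(-(1+o(1))\frac r{16\epsilon k}\Big).$$

Now apply (4) with $k=\lceil\ln n/(2\lambda)\rceil$. We have $\pi_{k+1}\ge\kappa n^{-1/2}$. By (11), $\omega(Q_k,Q_{k+1})^m\ge(\kappa/\sqrt k)^m=n^{-o(1)}$. The last factor in (4) is at least $n^{-1/2+\zeta/4-o(1)}$. Thus $ne_r\ge n^{\zeta/4-o(1)}$, which completes the proof of Theorem 1. ∎

### C. Substitution-Only Case

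For independent reads, the analysis in [5] treats substitutions much like indels. Under amplification they differ. Let $X$ consist of $n$ uniform bases. Suppose the polymerase keeps each base with probability $\theta\in(0,1)$ and otherwise resamples it uniformly.

**Proposition 8.** *For this polymerase and any sequencer:*

*(i) if $m=1$, then $P_n\le\frac12+(1-\rho)^T+o(1)$ for every $c$;*

*(ii) if $c\,\big(\frac{1+\rho\theta}{1+\rho}\big)^T\to0$, then $P_n\to0$.*

*Proof.* (i) Condition on the cycle in which the first copy $X'$ is made, if there is one. The pair $(X,X')$ is exchangeable, and the law of the reads is symmetric in it. Any decoder thus outputs $X$ and $X'$ with equal probability, while $\Pr(X=X')\to0$.

(ii) Let $d_x$ be the depth of read $x$. The quantity in the hypothesis equals $\mathbb E\sum_x\theta^{d_x}$, so this sum is at most $1/2$ with probability $1-o(1)$. Fix such a genealogy. Each position, independently and with probability at least $1/2$, is resampled on every path from the root to a read. The original bases at those positions can only be guessed. The success probability is then at most $(5/8)^n$. ∎

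This channel has no clock, which explains (i). It forgets its input exponentially fast, which explains (ii).

## V. Related Research

The closest work is that of Duda, Szpankowski and Grama [5] and of Magner et al. [10]. The channel models are theirs, and their bounds concern independent reads. Our evaluation of $\tau$ is a calculation in classical hypothesis testing [4]. The new step is the two-sided reduction from amplified reads to independent copies in Propositions 2 and 7. Ni, Dong and Akan [9] study nanopore rereads that all depend on one hidden noisy state, and find an error floor. In PCR the original keeps being copied, which removes the floor, although slowly.

Branching models of PCR with mutation were developed by Sun [15], among others. Shinde et al. [14] used such models to measure slippage in repeats, and Kebschull and Zador [8] measured the distortions that PCR introduces into sequencing data. These works describe or estimate the errors in the pool. We know of no earlier threshold for exact recovery of a long template from it.

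Estimating the root of a tree-indexed Markov chain is the broadcasting problem of Evans, Kenyon, Peres and Schulman [6]. Proposition 8(ii) is the standard percolation argument from that area, and recursive voting was studied there by Mossel [11]. Fan and Roch [7] show that, on known trees of bounded height, consistent root estimation generally requires unboundedly many lineages near the root. Proposition 2 rests on the same principle.

Addario-Berry, Devroye, Lugosi and Velona [1] broadcast one bit on an observed, unlabeled random recursive tree, where a constant probability of error is unavoidable. We use their symmetry argument in (5) and in Proposition 8(i). Andoni, Daskalakis, Hassidim and Roch [2] reconstruct ancestral sequences approximately on a known tree with small indel rates. Recovering a tree from pairwise statistics is standard in phylogenetics; see Chang [3]. In our setting the tree is hidden, the state space is infinite, and all $n$ root values must be correct. The clock (P3) supplies the quantitative separation that this requires.

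## VI. Discussion and Conclusion

In the two sticky models considered here, PCR amplification does not preserve the polylogarithmic cost of repeated extrusion. To first order, $c$ reads from $m$ originals are worth $m\rho\log_{1+\rho}(c/m)$ perfectly read direct copies. Under the hypotheses of Theorem 1, a decoder attains this value without being told the genealogy. Reducing the sequencer's error rate to another positive constant leaves the exponent unchanged, while doubling a fixed number of originals halves it. Polylogarithmically many reads never suffice when $m=o(\ln n/\ln\ln n)$.

These results are asymptotic, with fixed error rates and constant efficiency. Real polymerases make few errors on short blocks, and the constants in our decoder are far too large for practical cycle counts. We have not treated indels and substitutions together, or determined the threshold when the number of cycles grows as a power of $n$.
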